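# An Inexact Anchored Decomposition Method with a Near-Quartic Rate for Strongly Convex Separable Optimization with Small Blocks and Linear Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a sum of strongly convex, possibly nonsmooth, functions of blocks of dimension at most $p$, subject to linear coupled inequalities. Given a bound $D$ on an optimal multiplier, inexact dual fast gradient methods have error $\mathcal O(L_dD^2/k^2)$ after $k$ communication rounds, where $L_d$ is a Lipschitz constant of the dual gradient. We propose a method whose last iterate has error $\mathcal O(pL_dD^2\ln^2k/k^4)$. With a second choice of parameters, its error is $\mathcal O(\bar LD^2/k^2)$, where $\bar L\le L_d$ is the mean of about $k^2/(p\ln^2k)$ leading eigenvalues of the dual curvature matrix. After a one-time initialization, each block solves in each round a number of inner subproblems that is polynomial in $p$ and in logarithmic factors, at prices of its own choice. For bounded $p$, an inner accuracy proportional to the final error, up to logarithms, suffices. The bounds hold with high probability. The coordinator solves one explicit monotone variational inequality per round, and its arithmetic cost is not counted.

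**Keywords** Convex optimization · Dual decomposition · Inexact oracle · Self-concordance · Communication complexity

**Mathematics Subject Classification** 90C25 · 90C46 · 90C60

## 1 Introduction

Many models in network resource allocation and distributed control consist of a large number of small subsystems linked by linear constraints. Decomposition methods solve them in rounds. In each round, the subsystems work on their own problems in parallel, and a coordinator uses the answers to update the multipliers. Two basic questions are how many rounds are needed and how accurately the local problems must be solved.

For strongly convex costs, the standard approach is to apply a fast gradient method to the dual problem [1–4]. Li, Wu, Wu, Long and Wang [1] analyzed an inexact dual fast gradient-projection method (IDFGP) with total inner error $\delta$. They bounded its suboptimality by $\mathcal O(L_dD^2/k^2+k\delta)$ and its constraint violation by $\mathcal O(L_dD/k^2+\sqrt{L_d\delta/k})$. Accuracy $\epsilon$ then takes $\mathcal O(\epsilon^{-1/2})$ rounds, with $\delta$ of order $\epsilon^{3/2}$. Without restrictions on the dimension, the rate $1/k^2$ is optimal for first-order methods [5], and fast methods must accumulate the errors of a general inexact oracle [6]. Sliding techniques [7] save gradient evaluations but keep the same order of rounds.

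Other methods take advantage of dimension. For $n$ variables in total, interior-point decomposition needs about $\sqrt n\ln(1/\epsilon)$ rounds when suitable barriers are available [8], and the sequential method of [9] needs about $n\ln(1/\epsilon)$ oracle calls. These bounds give no rate for $k\ll\sqrt n$. Recently, the rate $1/k^3$, up to logarithms, was obtained for smooth minimization over the $l_1$ ball [10,11]. The argument in [10] rests on Gaussian width, and it points to a dual rate of order $pL_dD^2/k^3$ for blocks of dimension $p$. Dual gradient methods cannot go beyond this rate even when $p=1$; see Sect. 4.

In this paper, we obtain the rate $pL_dD^2\ln^2k/k^4$ for strongly convex costs and a known bound $D$. For bounded $p$, and up to logarithms, this improves the results of [1] in three ways:

- The number of rounds, and of inner subproblems per block, falls from $\epsilon^{-1/2}$ to $\epsilon^{-1/4}$.
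- The inner accuracy is relaxed from $\epsilon^{3/2}$ to $\epsilon$.
- The bounds hold for the last iterate.

For arbitrary $p$, we also obtain a bound in terms of rounds in which $L_d$ is replaced by an average of eigenvalues that never exceeds it. The price is a more demanding round. The blocks need a one-time initialization, use randomization, choose their own prices and send $\mathcal O(p^2)$ numbers each. The coordinator solves an explicit variational inequality instead of computing a projection.

Several ingredients come from earlier work. The outer iteration is the primal-dual scheme of [12], in the proximal form of [13], with an anchor. Anchoring is combined with extrapolation in recent higher-order methods for smooth monotone problems [14,15]. Steps restricted to a ball appear in [16,17]. Our smoothing is based on the entropic barrier [18], and the inner solver uses its connection with annealing [19]. The weights in (5) below imitate the ball carving of [20]. What we add is a smoothing whose stable region matches the second differences of the multipliers, together with a way of gluing rough local answers into one monotone map.

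## 2 Problem Statement and Dual Decomposition

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[\cdot]_+$ for the projection onto the nonnegative orthant. For a positive definite matrix $H$, let $\|u\|_H^2:=\langle Hu,u\rangle$. The letter $C$ denotes absolute constants, and $P$ denotes polynomials with absolute coefficients.

### 2.1 Problem Statement

We consider

$$\min_x\ g(x):=\sum_{i=1}^Ng_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i\le b,\qquad x_i\in X_i,\ \ i=1,\dots,N,\tag{1}$$

where $X_i\subset\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{m\times n_i}$ and $A\ne0$. Put $n:=\sum_in_i$, $p:=\max_in_i$ and $\nu_i:=n_i+1$.

**Assumption 1** Each $g_i$ is finite, lower semicontinuous and $\sigma_i$-strongly convex on $X_i$. Problem (1) has a solution $x^*$, with value $g^*$, and a Lagrange multiplier $\lambda^*$. A number $D>0$ with $\|\lambda^*\|\le D$ is known.

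A Slater point provides such a number $D$ [21]. No differentiability is assumed.

### 2.2 Lagrangian Dual Decomposition

The *inner subproblem* of block $i$ at the price $s\in\mathbb R^{n_i}$ is

$$f_i(s):=\max_{x_i\in X_i}\{\langle s,x_i\rangle-g_i(x_i)\}.\tag{2}$$

A *$\delta$-solution* of (2) is a feasible point, returned with its objective value, whose value is at least $f_i(s)-\delta$. For $s=-A_i^T\lambda$, this is the stopping criterion of [1], up to a factor of two. With $f(s):=\sum_if_i(s_i)$, the dual function is $d(\lambda)=-f(-A^T\lambda)-\langle\lambda,b\rangle$. Define

$$L_d:=\sum_{i=1}^N\frac{\|A_i\|^2}{\sigma_i},\qquad W:=\sum_{i=1}^N\frac{A_iA_i^T}{\sigma_i}.$$

Let $\bar L_r$ be the mean of the $r$ largest eigenvalues of $W$, padded with zeros if $r>m$. Then $\bar L_r\le\|W\|\le L_d$.

We rescale $x_i$ by $\sqrt{\sigma_i}$, restrict it to the affine hull of $X_i$, and discard blocks that are single points. This increases none of $p$, $L_d$ and $\bar L_r$. Hence, *from now on, $\sigma_i=1$ and $X_i$ has an interior point*. In particular, $\nabla f_i$ is 1-Lipschitz.

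As in [1], the coordinator knows $A$ and $b$. A *round* consists of one message from the coordinator to every block and one reply.

## 3 Inexact Anchored Decomposition Method

We use the following notion of accuracy, which implies the one in [1].

**Definition 3.1** A pair $(x,\lambda)\in\prod_iX_i\times\mathbb R^m_+$ is an *$\epsilon$-solution* if each of $|g(x)-g^*|$, $g^*-d(\lambda)$, $D\|[Ax-b]_+\|$ and $\|x-x^*\|^2$ is at most $\epsilon$.

Until Sect. 3.1 we consider a single block and drop the index $i$, also from $n_i$ and $\nu_i$. Let

$$\Psi(\xi):=\ln\int_{\operatorname{epi}f}e^{\langle\xi,z\rangle}dz,\qquad z=(s,\tau)\in\mathbb R^n\times\mathbb R,\qquad \xi(x,\mu):=\frac{(x,-1)}{\mu}.$$

The conjugate of $f$ equals $g$ on $X$ and $+\infty$ elsewhere. Hence $f-\langle x,\cdot\rangle$ is coercive exactly when $x\in\operatorname{int}X$, and the domain of $\Psi$ is the open cone

$$\Xi:=\{\xi(x,\mu):x\in\operatorname{int}X,\ \mu>0\}.$$

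By Fatou's lemma, $\Psi$ is lower semicontinuous. Its gradient and Hessian are the mean and covariance of the log-concave law proportional to $e^{\langle\xi,z\rangle}$ on $\operatorname{epi}f$. We denote the mean and covariance of the component $s$ by $\bar s(\xi)$ and $V(\xi)$. We write $\|\cdot\|_\xi$ for the norm defined by $\nabla^2\Psi(\xi)$, and $\|\cdot\|_\xi^*$ for its dual.

We use two known facts.

(a) A real log-concave random variable $Y$ satisfies $|\mathbb E(Y-\mathbb EY)^3|\le2(\operatorname{Var}Y)^{3/2}$ [18]. If $Y\ge0$, then $\operatorname{Var}Y\le(\mathbb EY)^2$ [22].

(b) If $Z\in\mathbb R^\nu$ has density proportional to $e^{-U}$ with $U$ convex, then $\mathbb EU(Z)\le\inf U+\nu$ and $\operatorname{Var}U(Z)\le\nu$ [23].

By (a), $\Psi$ is self-concordant. Thus [24], if $\varrho:=\|\xi'-\xi\|_\xi<1$, then $\xi'\in\Xi$ and

$$(1-\varrho)^2\nabla^2\Psi(\xi)\preceq\nabla^2\Psi(\xi')\preceq\frac{\nabla^2\Psi(\xi)}{(1-\varrho)^2},\qquad\|\nabla\Psi(\xi')-\nabla\Psi(\xi)\|^*_\xi\le\frac{\varrho}{1-\varrho}.\tag{3}$$

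**Lemma 3.1** *Suppose that Assumption 1 holds, and let $\xi=\xi(x,\mu)\in\Xi$. Then $\|\xi\|_\xi^2\le\nu$ and $V(\xi)\succeq\mu I$. Moreover, if $\|(s,\tau)-\nabla\Psi(\xi)\|_\xi^*\le1$, then*

$$g(x)+f(s)-\langle x,s\rangle\le2\nu\mu.$$

*Proof* The first claim is the variance bound in (b).

The marginal density of $s$ is proportional to $e^{-U}$, where $U=(f-\langle x,\cdot\rangle)/\mu$ has a $1/\mu$-Lipschitz gradient. For a unit vector $u$, integration by parts gives

$$\mathbb E[\langle u,s-\bar s\rangle\langle u,\nabla U\rangle]=1,\qquad\mathbb E\langle u,\nabla U\rangle^2=\mathbb E\langle\nabla^2U\,u,u\rangle\le1/\mu.$$

The Cauchy–Schwarz inequality yields $V\succeq\mu I$.

For $x'\in X$, the affine function $Y_{x'}(s,\tau):=\tau-\langle x',s\rangle+g(x')$ is nonnegative on $\operatorname{epi}f$. At the given point it differs from its mean by at most its standard deviation. By (a), its value there lies in $[0,2\mathbb EY_{x'}]$. The lower bound, for all $x'$, gives $\tau\ge f(s)$. Since the infimum of $Y_x$ on $\operatorname{epi}f$ is zero, (b) gives $\mathbb EY_x\le\nu\mu$. The last claim follows. □

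Fix the number of rounds $k\ge100$ and put $\theta:=c_0/\ln k$. The absolute constant $c_0\le1/100$ is chosen in Lemma 3.2. For $y\in\mathbb R^n$, $\rho\ge1$ and $\mu>0$, consider the self-concordant function

$$\varphi(x):=\Psi(\xi(x,\mu))+\frac1\mu\Big(\frac\rho2\|x\|^2+\langle y,x\rangle\Big).$$

With $\bar s$ and $V$ evaluated at $\xi(x,\mu)$, its Hessian is $(V+\mu\rho I)/\mu^2$ and its Newton decrement is

$$\mathcal N:=\|\bar s+\rho x+y\|_{(V+\mu\rho I)^{-1}}.\tag{4}$$

**Definition 3.2** A pair $(z,H)$ is an *$\eta$-estimate at $\xi$* if

$$\|z-\nabla\Psi(\xi)\|_\xi^*\le\eta,\qquad(1-\eta)\nabla^2\Psi(\xi)\preceq H\preceq(1+\eta)\nabla^2\Psi(\xi).$$

A *report for $(y,\rho,\mu)$* consists of a point $\xi=\xi(x,\mu)$ with $\mathcal N\le\theta$ and a $\theta^2$-estimate at $\xi$.

The relative accuracy of a report is only inverse polylogarithmic in $k$. Different reports may therefore contradict monotonicity, and we reconcile them as follows. Given reports $(\xi_j,z_j,H_j)$ for $j=1,\dots,J\le k$, put

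$$d_j(\xi):=\frac{\|\xi-\xi_j\|_{H_j}}{8\theta},\qquad\chi_j:=\min\Big\{1,\Big[\frac{k^{2-d_j}-1}{k-1}\Big]_+\Big\}.$$

Define maps on $\Xi$ by

$$G_{J+1}:=\nabla\Psi,\qquad G_j(\xi):=\chi_j(\xi)\big(z_j+H_j(\xi-\xi_j)\big)+(1-\chi_j(\xi))G_{j+1}(\xi),\qquad G:=G_1.\tag{5}$$

We call $\{d_j\le1\}$ the $j$th *cell*. There $\chi_j=1$. Thus, *on the $j$th cell, $G$ is given explicitly by the first $j$ reports, and later reports do not change it*.

**Lemma 3.2** *If $c_0$ is small enough, then for any such reports $\|G(\xi)-\nabla\Psi(\xi)\|_\xi^*\le\theta$ on $\Xi$. Moreover, almost everywhere along every smooth curve $\xi(\alpha)$ in $\Xi$,*

$$\Big\|\frac d{d\alpha}(G-\nabla\Psi)(\xi)\Big\|_\xi^*\le\frac14\|\dot\xi\|_\xi.\tag{6}$$

*Proof* Let $e_j(\xi):=z_j+H_j(\xi-\xi_j)-\nabla\Psi(\xi)$ and $E_j:=G_j-\nabla\Psi$. The support of $\chi_j$ is $\{d_j\le2\}$, on which $\|\xi-\xi_j\|_{\xi_j}\le17\theta$. By (3) and integration along $[\xi_j,\xi]$, there is an absolute constant $C_1$ such that, on this support,

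$$\|\dot e_j\|_\xi^*\le C_1\theta\|\dot\xi\|_\xi,\qquad\|e_j\|_\xi^*\le C_1\theta^2,\qquad|\dot\chi_j|\le\frac{\ln k}{4\theta}\Big(\chi_j+\frac1{k-1}\Big)\|\dot\xi\|_\xi.$$

Since $E_j=\chi_je_j+(1-\chi_j)E_{j+1}$ and $E_{J+1}=0$, we have $\|E_j\|_\xi^*\le C_1\theta^2$ everywhere.

Let $\gamma_j:=\prod_{l<j}(1-\chi_l)$. Differentiating the recursion gives

$$\dot E_1=\sum_{j=1}^J\gamma_j\big[\chi_j\dot e_j+\dot\chi_j(e_j-E_{j+1})\big].$$

Now $\sum_j\gamma_j\chi_j\le1$ and $\sum_j\gamma_j/(k-1)\le2$. Therefore

$$\|\dot E_1\|^*_\xi\le C_1\theta\big(1+\tfrac32\ln k\big)\|\dot\xi\|_\xi\le3C_1c_0\|\dot\xi\|_\xi.$$

It suffices to take $c_0\le1/(12C_1)$. □

Let $\hat s(x,\mu)$ denote the first $n$ components of $G(\xi(x,\mu))$. This map will play the role of the subdifferential of $g$ on $X$.

**Lemma 3.3** *Let $x,x'\in\operatorname{int}X$, $\mu,\mu'>0$ and $\rho\ge1$.*

*(i) $g(x)+f(\hat s(x,\mu))-\langle x,\hat s(x,\mu)\rangle\le2\nu\mu$.*

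*(ii) $\langle\hat s(x',\mu')-\hat s(x,\mu),x'-x\rangle\ge\frac12\|x'-x\|^2-2\nu(\mu'-\mu)^2/\min\{\mu,\mu'\}$.*

*(iii) For every $y'$, the equation $\hat s(x,\mu)+\rho x+y'=0$ has a unique solution $x$. If the $j$th report is a report for $(y,\rho,\mu)$ and $\|y'-y\|\le\theta\sqrt{\mu\rho}$, then $\xi(x,\mu)$ lies in the $j$th cell.*

*Proof* Part (i) follows from Lemmas 3.1 and 3.2.

For (ii), let $u:=x'-x$. Interpolate linearly from $(x,\mu)$ to $(x',\mu')$ by $(x_\alpha,\mu_\alpha)$, $\alpha\in[0,1]$. The curve $\xi_\alpha:=\xi(x_\alpha,\mu_\alpha)$ satisfies $\mu_\alpha\dot\xi_\alpha=(u,0)-(\mu'-\mu)\xi_\alpha$. Put $\ell_\alpha:=\|u\|_{V(\xi_\alpha)}$. By (6) and $\|\xi\|_\xi\le\sqrt\nu$,

$$\mu_\alpha\frac d{d\alpha}\langle\hat s(x_\alpha,\mu_\alpha),u\rangle\ge\frac34\ell_\alpha^2-\frac54\sqrt\nu\,|\mu'-\mu|\,\ell_\alpha\ge\frac12\ell_\alpha^2-2\nu(\mu'-\mu)^2.\tag{7}$$

Since $\ell_\alpha^2\ge\mu_\alpha\|u\|^2$, integration proves (ii).

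For (iii), uniqueness follows from (ii). Suppose that $x_c$ has decrement at most $\theta$ for $(y,\rho,\mu)$, and that $\|y'-y\|\le\theta\sqrt{\mu\rho}$. Put

$$K:=V(\xi(x_c,\mu))+\mu\rho I,\qquad R(x):=\hat s(x,\mu)+\rho x+y'.$$

The decrement, the error $\hat s-\bar s$ and the vector $y'-y$ each contribute at most $\theta$ to $\|R(x_c)\|_{K^{-1}}$. By (3), the ellipsoid $\|x-x_c\|_K\le7\theta\mu$ lies in $\operatorname{int}X$. For a point $x_c+u$ on its boundary, the first inequality in (7) and (3) give

$$\langle R(x_c+u),u\rangle\ge-3\theta\|u\|_K+\frac{\|u\|_K^2}{2\mu}>0.$$

By Brouwer's theorem, $R$ vanishes in the ellipsoid.

To obtain existence for any $y'$, take $y=y'$ and let $x_c$ minimize $\varphi$. To obtain the last claim, let $x_c$ be the reported point. The zero then satisfies $\|\xi(x,\mu)-\xi_j\|_{H_j}\le7\theta\sqrt{1+\theta^2}\le8\theta$. □

### 3.1 Inexact Anchored Decomposition Algorithm

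We now restore the block indices. Choose any splitting $A=\hat A+B$, with column blocks $\hat A_i$ and $B_i$, and any number

$$L\ge\|B\|^2+\frac{\ln^2k}{k^2}\sum_{i=1}^N\nu_i\|\hat A_i\|^2.\tag{8}$$

The part $\hat A$ will be treated implicitly and the part $B$ explicitly. Set

$$a:=\frac{4k^2L}{c_0^2},\qquad a_i:=\frac{\|\hat A_i\|^2}{\theta^2}+\frac a{2(n+N)}.$$

For $0\le t\le k$, set

$$\rho_t:=1+\frac t{100},\qquad\alpha_t:=\frac a{\rho_t^4},\qquad\epsilon_t:=\alpha_tD^2,\qquad\mu_{i,t}:=\frac{a_iD^2}{\rho_t^4},\qquad r_t:=\frac D{\rho_t^{3/2}}.$$

From (8) and $\rho_t\le k$, we obtain

$$\sum_i\nu_i\mu_{i,t}\le\epsilon_t,\qquad\|\hat A_i\|r_t\le\theta\sqrt{\mu_{i,t}\rho_t},\qquad4\|B\|^2\le\rho_t^2\alpha_t,\qquad\|A\|^2\le a.\tag{9}$$

Given $(x^{t-1},\lambda^{t-1})$, put $y_i(\lambda):=\hat A_i^T\lambda+B_i^T\lambda^{t-1}-\rho_tx_i^{t-1}$. Define $x(\lambda)$ and $F_t(\lambda)$ by

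$$\hat s_i(x_i(\lambda),\mu_{i,t})+\rho_tx_i(\lambda)+y_i(\lambda)=0,\qquad i=1,\dots,N,\tag{10}$$

$$F_t(\lambda):=b-Ax(\lambda)+\alpha_t\lambda+\rho_t\alpha_t(\lambda-\lambda^{t-1})-B(x(\lambda)-x^{t-1}).\tag{11}$$

The term $\alpha_t\lambda$ is the anchor. Stage $t$ of the method solves the complementarity problem

$$\lambda^t\ge0,\qquad F_t(\lambda^t)\ge0,\qquad\langle F_t(\lambda^t),\lambda^t\rangle=0,\tag{12}$$

and sets $x^t:=x(\lambda^t)$. A stage may take several rounds.

> **Algorithm IAD** (inexact anchored decomposition)
>
> **Initialization:** Let $x_i^0$ be a $\delta_i$-solution of (2) at $s=0$, where $\sum_i\delta_i\le\epsilon_0/2$. Set $\lambda^0=c=0$ and $t=1$.
>
> **Iteration:** For rounds $j=1,\dots,k$, do:
>
> **Step 1** In parallel, each block $i$ returns a report for $(y_i(c),\rho_t,\mu_{i,t})$.
>
> **Step 2** Let $\Omega:=\{\lambda\ge0:\|\lambda-c\|\le r_t\}$. Find $\lambda^+\in\Omega$ such that $\langle F_t(\lambda^+),\lambda-\lambda^+\rangle\ge0$ for all $\lambda\in\Omega$.
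>
> **Step 3** If $\|\lambda^+-c\|=r_t$, set $c=\lambda^+$. Otherwise, set $\lambda^t=\lambda^+$, $x^t=x(\lambda^+)$ and $c=[2\lambda^t-\lambda^{t-1}]_+$, and increase $t$ by one.
>
> **Output:** The pair $(x^T,\lambda^T)$ of the last completed stage.

By (9) and Lemma 3.3(iii), the solution of (10) lies in the newest cell of each block whenever $\lambda\in\Omega$. Therefore, Step 2 uses only the reports already received and needs no communication.

### 3.2 Convergence Analysis

In the analysis, each $\hat s_i$ is built from all the reports of the run. This is legitimate because later reports do not alter the values used earlier. Put

$$w^t:=(x^t,\lambda^t),\qquad w^*:=(x^*,\lambda^*),\qquad\Delta^t=(u^t,v^t):=w^t-w^{t-1},\qquad v^0:=0,$$

$$S_t:=\begin{pmatrix}I&0\\0&\alpha_tI\end{pmatrix},\qquad M_t:=\rho_tS_t-\begin{pmatrix}0&B^T\\B&0\end{pmatrix}.$$

The third inequality in (9) and Bernoulli's inequality give, respectively,

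$$\frac{\rho_t}2S_t\preceq M_t\preceq\frac{3\rho_t}2S_t,\qquad\Big(\frac{\rho_t}{\rho_{t-1}}\Big)^5\le1+\frac1{19\rho_t}.\tag{13}$$

We first bound the number of rounds in one stage.

**Lemma 3.4** *Relations (10)–(12) define a unique sequence $w^1,\dots,w^k$, and the completed stages of Algorithm IAD reproduce its terms. Stage $t$ contains at most $\|v^t-v^{t-1}\|^2/r_t^2$ rounds that do not complete it.*

*Proof* Let $v:=\lambda'-\lambda$ and $u:=x(\lambda')-x(\lambda)$. By (10) and Lemma 3.3(ii), $-\langle\hat Au,v\rangle\ge\rho_t\|u\|^2$. Hence $F_t$ is Lipschitz continuous, and

$$\langle F_t(\lambda')-F_t(\lambda),v\rangle\ge\alpha_t\|v\|^2+\|(u,v)\|_{M_t}^2.$$

Thus, (12) and Step 2 have unique solutions. These coincide if $\|\lambda^+-c\|<r_t$.

Suppose that $\|\lambda^+-c\|=r_t$. If $\lambda^+\ne\lambda^t$, strong monotonicity gives $\langle F_t(\lambda^+),\lambda^t-\lambda^+\rangle<0$. The segment from $\lambda^+$ to $\lambda^t$ must then leave $\Omega$ immediately. It stays in the orthant, so $\langle\lambda^+-c,\lambda^t-\lambda^+\rangle\ge0$. This inequality also holds if $\lambda^+=\lambda^t$. As in [17], it implies

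$$\|\lambda^+-\lambda^t\|^2\le\|c-\lambda^t\|^2-r_t^2.$$

The stage starts at $c=[\lambda^{t-1}+v^{t-1}]_+$, where $\|c-\lambda^t\|\le\|v^t-v^{t-1}\|$. The claim follows. □

Write $s_i^t:=\hat s_i(x_i^t,\mu_{i,t})$ and $(h^t,q^t):=M_t\Delta^t$. For $t\ge1$, relations (10) and (11), Lemma 3.3(i) and (9) give

$$s^t+A^T\lambda^t+h^t=0,\qquad F_t(\lambda^t)=b-Ax^t+\alpha_t\lambda^t+q^t,\tag{14}$$

$$g(x^t)+f(s^t)-\langle x^t,s^t\rangle\le2\epsilon_t.\tag{15}$$

We use the normalized quantities

$$\Phi_t:=\frac{\|w^t-w^*\|^2_{M_t}}{\rho_t\epsilon_t},\qquad Q_t:=\frac{\rho_t\|\Delta^t\|^2_{M_t}}{\epsilon_t}.$$

**Lemma 3.5** *For $0\le t\le k$, we have $\|x^t-x^*\|^2\le18\epsilon_t$ and $\|\lambda^t\|\le6D$. Moreover, $Q_1\le14$.*

*Proof* Since $f(s^t)\ge\langle s^t,x^*\rangle-g^*$ and $\langle\lambda^t,Ax^*-b\rangle\le0$, relations (14) and (15) imply

$$g(x^t)-g^*+\langle\lambda^t,Ax^t-b\rangle+\langle h^t,x^t-x^*\rangle\le2\epsilon_t.$$

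Strong convexity of the Lagrangian gives

$$g(x^t)-g^*+\langle\lambda^*,Ax^t-b\rangle\ge\tfrac12\|x^t-x^*\|^2.$$

By (12), $\langle F_t(\lambda^t),\lambda^t-\lambda^*\rangle\le0$. Combining these three inequalities yields

$$\tfrac12\|x^t-x^*\|^2+\alpha_t\langle\lambda^t,\lambda^t-\lambda^*\rangle+\langle M_t\Delta^t,w^t-w^*\rangle\le2\epsilon_t.$$

Since $2\langle\lambda^t,\lambda^t-\lambda^*\rangle\ge\|\lambda^t-\lambda^*\|^2-D^2$, it follows that

$$\|w^t-w^*\|^2_{S_t}+\|w^t-w^*\|^2_{M_t}+\|\Delta^t\|^2_{M_t}\le\|w^{t-1}-w^*\|^2_{M_t}+5\epsilon_t.$$

As $\rho_t\alpha_t$ decreases, $M_t\preceq M_{t-1}+S_{t-1}/100\preceq(\rho_t/\rho_{t-1})^2M_{t-1}$. Dividing by $\epsilon_t$ and using (13), we get

$$\Big(\rho_t+\frac23\Big)\Phi_t+\frac{Q_t}{\rho_t}\le\Big(\rho_t+\frac1{19}\Big)\Phi_{t-1}+5.\tag{16}$$

The initialization gives $\|x^0-\nabla f(0)\|^2\le\epsilon_0$. Also $x^*=\nabla f(-A^T\lambda^*)$, so $\|\nabla f(0)-x^*\|^2\le\|A\|^2D^2\le\epsilon_0$. Hence $\|w^0-w^*\|_{S_0}^2\le5\epsilon_0$ and $\Phi_0\le15/2$. Now (16) gives $Q_1\le14$ and, by induction, $\Phi_t\le9$. Thus $\|w^t-w^*\|^2_{S_t}\le18\epsilon_t$, which proves the remaining claims. □

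The next estimate is the key one. It shows that, on average, linear extrapolation predicts the next multiplier to within a constant multiple of $r_t$.

**Proposition 3.1** *For $1\le T\le k$, we have $Q_T\le14$ and*

$$\sum_{t=1}^T\frac{\|v^t-v^{t-1}\|^2}{r_t^2}\le T+75.\tag{17}$$

*Proof* Let $t\ge2$. Complementarity gives $\langle F_t(\lambda^t)-F_{t-1}(\lambda^{t-1}),v^t\rangle\le0$. Subtract (14) at $t-1$ from (14) at $t$, and take inner products with $u^t$ and $v^t$. The terms containing $A$ cancel, which leaves

$$\langle s^t-s^{t-1},u^t\rangle+\alpha_t\|v^t\|^2+\langle M_t\Delta^t-M_{t-1}\Delta^{t-1},\Delta^t\rangle\le(\alpha_{t-1}-\alpha_t)\langle\lambda^{t-1},v^t\rangle.\tag{18}$$

By (13), each of $\mu_{i,t}$, $\alpha_t$ and $\rho_t\alpha_t$ differs from its predecessor by at most $1/(19\rho_t)$ times its own value. Therefore, Lemmas 3.3(ii) and 3.5 give

$$2\langle s^t-s^{t-1},u^t\rangle\ge\|u^t\|^2-\frac{4\epsilon_t}{361\rho_t^2},\qquad2(\alpha_{t-1}-\alpha_t)\langle\lambda^{t-1},v^t\rangle\le\frac{\alpha_t}2\|v^t\|^2+\frac{72\epsilon_t}{361\rho_t^2}.$$

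Twice the third term in (18) equals

$$\|\Delta^t\|^2_{M_t}-\|\Delta^{t-1}\|^2_{M_{t-1}}+\|\Delta^t-\Delta^{t-1}\|^2_{M_{t-1}}+\langle(M_t-M_{t-1})\Delta^t,\Delta^t\rangle.$$

Its last two summands are at least $\frac12\rho_t\alpha_t\|v^t-v^{t-1}\|^2$ and $-\frac1{19}\alpha_t\|v^t\|^2$, respectively. Substituting in (18), we obtain

$$\|\Delta^t\|^2_{S_t}+\|\Delta^t\|^2_{M_t}+\frac{\rho_t\alpha_t}2\|v^t-v^{t-1}\|^2\le\|\Delta^{t-1}\|^2_{M_{t-1}}+\frac{\epsilon_t}{4\rho_t^2}.$$

Multiplying by $\rho_t^2/\epsilon_t$ and using (13) gives

$$\Big(\rho_t+\frac23\Big)Q_t+\frac{\|v^t-v^{t-1}\|^2}{2r_t^2}\le\Big(\rho_t+\frac1{19}\Big)Q_{t-1}+\frac14.\tag{19}$$

By induction, $Q_t\le14$.

Since $\rho_t+\frac1{19}\le\rho_{t-1}+\frac23$, the inequalities (19) telescope. The terms of (17) with $t\ge2$ therefore sum to at most $28(\rho_1+\frac23)+\frac{T-1}2$. The first term is at most $2\rho_1Q_1\le28\rho_1$. This proves (17). □

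**Theorem 3.1** *Suppose that Assumption 1 holds, $k\ge100$, and $L$ satisfies (8). If the blocks return reports as in Definition 3.2, then the output of Algorithm IAD after $k$ rounds is a $(CLD^2/k^2)$-solution of (1).*

*Proof* If $T<k$, then Lemma 3.4 and (17), applied up to stage $T+1$, give $k\le T+(T+76)$. Hence, in all cases, $T\ge(k-76)/2\ge1$ and $\rho_T\ge k/200$. It follows that $\epsilon_T\le CLD^2/k^2$. It remains to show that the output is a $36\epsilon_T$-solution. We omit the index $T$.

By (13) and Proposition 3.1,

$$\|h\|^2+\frac{\|q\|^2}\alpha=\|M\Delta\|^2_{S^{-1}}\le\frac{3\rho}2\|\Delta\|_M^2\le21\epsilon.$$

By (12) and (14), $Ax-b\le\alpha\lambda+q$. Therefore

$$\|[Ax-b]_+\|\le11\epsilon/D,\qquad g(x)-g^*\ge-\langle\lambda^*,Ax-b\rangle\ge-11\epsilon.$$

The function $\psi(s'):=g(x)+f(s')-\langle x,s'\rangle$ is nonnegative and has a 1-Lipschitz gradient. Thus $\|\nabla\psi\|^2\le2\psi$, and $\psi(s+h)\le2\psi(s)+\|h\|^2$. Using (12), (14) and (15), we find

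$$g(x)-d(\lambda)=\psi(s+h)-\langle\lambda,\alpha\lambda+q\rangle\le4\epsilon+\|h\|^2+\frac{\|q\|^2}{4\alpha}\le25\epsilon.$$

Hence $g(x)-g^*\le25\epsilon$ and $g^*-d(\lambda)\le36\epsilon$. Lemma 3.5 gives the distance bound. □

**Corollary 3.1** *In the setting of Theorem 3.1, suitable choices of the splitting and of $L$ give either of the accuracies*

$$C\,\frac{pL_dD^2\ln^2k}{k^4}\qquad\text{and}\qquad C\,\frac{\bar L_rD^2}{k^2},\quad\text{where }r:=\Big\lceil\frac{k^2}{(p+1)\ln^2k}\Big\rceil.\tag{20}$$

*Proof* For the first bound, take $B=0$ and $L=(p+1)L_d\ln^2k/k^2$.

For the second, let $\Pi$ be the orthogonal projector onto $\min\{r-1,m\}$ leading eigenvectors of $W=AA^T$, and take $\hat A=\Pi A$. Then $\|B\|^2\le\bar L_r$. If $r=1$, then $\hat A=0$. Otherwise, $r\le2k^2/((p+1)\ln^2k)$ and

$$\sum_i\nu_i\|\hat A_i\|^2\le(p+1)\operatorname{tr}(\Pi W)\le(p+1)r\bar L_r.$$

In both cases, $L=3\bar L_r$ satisfies (8). □

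**Remark 3.1** Since $\bar L_r\le\|W\|\le L_d$, the second bound in (20) is never worse in order than the bound $\|W\|D^2/k^2$ of the exact dual fast gradient method. Theorem 3.1 also covers blocks of very different sizes. If the large blocks are placed in $B$, their dimensions do not enter (8).

### 3.3 Solving Inner Subproblems Inexactly

We now compute reports from $\delta$-solutions of (2). Each block needs a starting point, which is independent of $k$, $A$ and $b$.

**Assumption 2** Block $i$ knows a point $\xi(x_i^\circ,\mu_i^\circ)$ and a $\frac1{100}$-estimate $(z_i^\circ,H_i^\circ)$ there.

Remark 3.2 explains how to obtain these data. We again drop the block index.

We use the following consequence of the ball walk theorem of Lovász and Vempala [25]. Let $\pi$ be a log-concave law on $\mathbb R^n$ whose covariance lies between $K^{-1}I$ and $KI$. Start the Metropolis ball walk for $\pi$ from a law bounded by $8\pi$. With a step radius determined by $(n,K,\zeta)$, the walk is within total variation distance $\zeta$ of $\pi$ after $P(n,K,1/\zeta)$ steps.

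**Lemma 3.6** *Let $\xi=\xi(x,\mu)\in\Xi$, $U(s):=(g(x)+f(s)-\langle x,s\rangle)/\mu$ and $\pi\propto e^{-U}$. Suppose that a number $R\ge1$ and affine coordinates for $s$ are known, in which $U\le R$ on the unit ball and $\mathbb E_\pi\|s\|^2\le R^2$. Let $\eta,\omega\in(0,\frac12)$. Then an $\eta$-estimate at $\xi$ can be computed, with probability at least $1-\omega$, from $P\ln(1/\omega)$ solutions of (2) of accuracy $\delta=\mu/P$, where $P=P(n,R,1/\eta)$.*

*Proof* We first assume exact values of $f$ and sample from $\pi$. Put $\beta:=1/(2(n+R))$. Let $\pi_l$ be $\pi$ conditioned on the centered ball of radius $R^{-1}(1-\beta)^{-l}$. Convexity and $U\ge0$ give $|U(s)-U(0)|\le1$ on the first ball. Thus, the uniform law on that ball is at most $8\pi_0$.

For $\|s_0\|\le1/R$, the map $Z(s):=(1-\beta)s+\beta s_0$ sends each ball into itself. It satisfies $U(Z(s))\le U(s)+\frac12$, and its Jacobian determinant is at least $\frac12$. Hence $\pi(Z(E))\ge\pi(E)/4$ for every measurable set $E$. With $s_0=0$, this gives $\pi_l\le4\pi_{l+1}$.

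It also shows that the image of $\pi_l$ under $Z$ is at most $4\pi_l$. For a unit vector $e$, one of the choices $s_0=\pm e/R$ shifts the mean of $\langle e,s\rangle$ by at least $\beta/R$. Comparing second moments about the original mean gives $\operatorname{Var}_{\pi_l}\langle e,s\rangle\ge\beta^2/(4R^2)$. This variance is also at most the squared radius.

We may therefore run the ball walk for $\pi_0,\pi_1,\dots$ in turn, and the total variation errors add up. After $\mathcal O((n+R)\ln(R/\zeta))$ radii, the radius exceeds $R/\sqrt\zeta$, and then $\pi_l$ is within $\zeta$ of $\pi$. Thus $P(n,R,1/\zeta)$ steps produce a sample within $2\zeta$ of $\pi$. Setting $\tau=f(s)+\mu Y$, with $Y$ an independent standard exponential variable, lifts it to $\operatorname{epi}f$.

The fourth central moment of a real log-concave variable is at most an absolute constant times its squared variance [25]. By Chebyshev's inequality, the empirical mean and covariance of $P(n,1/\eta)$ exact samples form an $\eta/20$-estimate with probability at least $0.9$.

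Now replace the values of $f$ by those of $\delta$-solutions. Each Metropolis acceptance probability changes by at most $\delta/\mu$. The exact and inexact walks can thus be coupled so that they separate with probability at most $\delta/\mu$ per step. Furthermore, $\tau$ has conditional variance $\mu^2$ given $s$, so an error of size $\delta$ in $\tau$ has $\|\cdot\|_\xi^*$-norm at most $\delta/\mu$. With $\zeta$ and $\delta/\mu$ inverse polynomially small, we obtain an $\eta/10$-estimate with probability at least $3/4$.

Finally, repeat this procedure $\mathcal O(\ln(1/\omega))$ times. Return a result $(z,H)$ such that more than half of the results $(z',H')$ satisfy

$$\|z'-z\|_{H^{-1}}\le\eta/3,\qquad(1-\eta/3)H\preceq H'\preceq(1+\eta/3)H.$$

With probability at least $1-\omega$, more than half of the results are $\eta/10$-estimates. In that case, each of them passes the test. Any result that passes is close to one of them and is therefore an $\eta$-estimate. □

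The coordinates required in Lemma 3.6 can be inherited from a nearby point. Suppose that a $\frac1{100}$-estimate at $\xi$ is known, with $s$-parts $(\tilde s,\tilde V)$, and let $\|\xi'-\xi\|_\xi\le\frac1{10}$. Take $\{s:\|s-\tilde s\|_{\tilde V^{-1}}\le\frac12\}$ as the unit ball. By (3), it lies in $\{s:\|s-\bar s(\xi')\|_{V(\xi')^{-1}}\le1\}$, where $U\le2\nu$ by Lemma 3.1. Also by (3), the second moment in these coordinates is at most $6n$. Hence Lemma 3.6 applies at $\xi'$ with $R=2\nu$.

Put $\kappa:=1/100$. The following algorithm computes a $\theta^2$-estimate at every point that it visits. For the current parameters $(y',\mu')$, a *Newton step* means

$$x\leftarrow x-\mu'(\tilde V+\mu'\rho I)^{-1}(\tilde s+\rho x+y').$$

A *temperature step* replaces $\mu'$ by a value $\mu''$ with $|\mu'/\mu''-1|\le\kappa/\sqrt\nu$ and then takes a Newton step.

> **Algorithm AN$(y,\rho,\mu)$** (annealed Newton method)
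>
> **Initialization:** Set $x=x^\circ$, $\mu'=\mu^\circ$ and $y'=y^\circ:=-\tilde s-\rho x^\circ$.
>
> **Step 1** By temperature steps of maximal length, raise $\mu'$ to $\hat\mu:=\max\{\mu^\circ,\mu,\|y-y^\circ\|^2/\kappa^2\}$.
>
> **Step 2** Set $y'=y$ and take a Newton step.
>
> **Step 3** In the same way as in Step 1, lower $\mu'$ to $\mu$.
>
> **Step 4** Take $\lceil\log_2(1/\theta)\rceil$ Newton steps. Return the last point and its estimate.

**Theorem 3.2** *Suppose that Assumptions 1 and 2 hold and that all computed estimates are correct. Then Algorithm AN returns a report for $(y,\rho,\mu)$. It applies Lemma 3.6, with $R=2\nu$ and $\eta=\theta^2$, at most*

$$C\Big(\sqrt\nu\,\ln\frac{2\hat\mu}{\min\{\mu,\mu^\circ\}}+\ln\frac1\theta\Big)\tag{21}$$

*times, always with $\mu'\ge\min\{\mu,\mu^\circ\}$.*

*Proof* Let $\mathcal N$ be the decrement (4) for the current parameters. Initially, $\mathcal N\le\theta^2\le\kappa$.

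Suppose that $\mathcal N\le3\kappa$. In the Hessian norm of $\varphi$, the computed Newton step differs from the exact one by at most $2\theta^2$. Its length is thus $\ell\le\mathcal N+2\theta^2\le\frac1{10}$. Integrating the analogue of (3) for $\varphi$ along the step bounds the new decrement by

$$\mathcal N^+\le\frac1{1-\ell}\Big(2\theta^2+\frac{\ell^2}{1-\ell}\Big)\le3(\mathcal N^2+\theta^2)\le\kappa.\tag{22}$$

Suppose next that $\mathcal N\le\kappa$. Since $\|\xi\|_\xi\le\sqrt\nu$, a change of temperature moves $\xi$ by at most $\kappa$ in the local norm. By (3), the decrement becomes at most $(\kappa+\kappa/(1-\kappa))/(1-\kappa)\le3\kappa$. The change of $y'$ in Step 2 adds at most $\|y-y^\circ\|/\sqrt{\hat\mu\rho}\le\kappa$. In both cases, (22) restores $\mathcal N\le\kappa$.

In Step 4, (22) gives $\mathcal N^+\le\max\{\mathcal N/2,\theta\}$, so the output is a report. Every move has local length at most $\frac1{10}$, so the coordinates for Lemma 3.6 are always available. Counting the steps gives (21). □

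Combining the outer and inner methods gives our main result.

**Theorem 3.3** *Suppose that Assumptions 1 and 2 hold. Let $k\ge100$ and $\omega\in(0,\frac12)$, let $L$ satisfy (8), and put $\bar\epsilon:=LD^2/k^2$. Run $k$ rounds of Algorithm IAD, with reports computed by Algorithm AN from solutions of (2) of accuracy*

$$\delta_i=\frac{\min\{\mu_i^\circ,\ \bar\epsilon/(n+N)\}}{P(n_i,\ln k)}.\tag{23}$$

*Then, with probability at least $1-\omega$, the output is a $C\bar\epsilon$-solution of (1), and block $i$ solves at most $P(n_i,\ln k)\,\Gamma_i\ln(kN\Gamma_i/\omega)$ inner subproblems per round. Here*

$$\Gamma_i:=\ln\big(kn+\bar\epsilon+1/\bar\epsilon+\mu_i^\circ+1/\mu_i^\circ+\|x_i^\circ-x_i^*\|+\|z_i^\circ\|+\|H_i^\circ\|\big).$$

*In particular, either accuracy in (20) can be attained in this way.*

*Proof* The parameters satisfy $\bar\epsilon/(n+N)\le\mu_{i,t}\le\epsilon_0\le Ck^4\bar\epsilon$. Hence (23) is accurate enough for the initialization and for every application of Lemma 3.6.

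Give the $l$th estimate in each call of Algorithm AN the failure probability $\omega/(2kNl^2)$. By a union bound, all estimates are correct with probability at least $1-\omega$. On this event, Theorems 3.2 and 3.1 give the stated accuracy.

By Lemma 3.5, $\|c\|\le(18+k)D$ and $\|x^{t-1}-x^*\|^2\le18\epsilon_0$ in every round. Thus $\|y-y^\circ\|$ is polynomially bounded in the quantities that define $\Gamma_i$, and the first logarithm in (21) is $\mathcal O(\Gamma_i)$. Multiplying (21) by the cost in Lemma 3.6 completes the proof. □

For a target accuracy $\epsilon$, put $\Theta:=2+pL_dD^2/\epsilon$. Take $B=0$ and choose $L$ so that $C\bar\epsilon=\epsilon$. Then (8) holds for some

$$k=\mathcal O\big(\Theta^{1/4}\sqrt{\ln\Theta}\big).$$

For bounded $p$ and small $\epsilon$, the accuracy (23) is of order $\epsilon/N$, up to a power of $\ln\Theta$. The corresponding choices in [1] are $k=\mathcal O(\sqrt{L_dD^2/\epsilon})$ and $\delta_i=\epsilon^{3/2}/(2ND\sqrt{L_d})$. There is no conflict with the lower bounds in [5,6], because our estimates depend on the block dimension.

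**Remark 3.2** Lemma 3.6 also supplies the data in Assumption 2. Suppose that a block knows a ball in $X$ with center $x^\circ$ and radius $\varrho$, a subgradient $s^\circ$ of $g$ at $x^\circ$, and a bound $\mu^\circ$ on $g(x)-g(x^\circ)-\langle s^\circ,x-x^\circ\rangle$ over this ball. At $\xi(x^\circ,\mu^\circ)$, we then have

$$\frac{\varrho\|s-s^\circ\|}{\mu^\circ}-1\le U(s)\le\frac{\|s-s^\circ\|^2}{2\mu^\circ}.$$

By fact (b), Lemma 3.6 applies in the coordinates $(s-s^\circ)/\sqrt{\mu^\circ}$ with $R=2\nu\sqrt{\mu^\circ}/\varrho$. If $g_i$ has an $L_i$-Lipschitz gradient, as assumed for the inner solver in [1], this one-time cost is polynomial in $n_i$ and $L_i/\sigma_i$.

## 4 Comparison with Dual Gradient Methods

A sharper analysis of IDFGP could not give the first bound in (20). We show this with a version of Nesterov's worst-case quadratic [24]. Call a dual method *zero-respecting* if it starts at zero, evaluates one dual gradient per round, and keeps a coordinate of its queries and output at zero until some gradient is nonzero in that coordinate. IDFGP, started at zero with exact inner solutions, has this property.

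**Proposition 4.1** *For every $k\ge1$, there is an instance of (1) with $p=1$ and $D=\|\lambda^*\|$ on which every zero-respecting method has dual suboptimality at least $L_dD^2/(64k^3)$ after $k$ rounds.*

*Proof* Let $N=2k$. Minimize $\frac12\sum_ix_i^2$ over $\mathbb R^N$, subject to $x_1\ge1$ and $x_i\ge x_{i-1}$ for $i\ge2$. Then $g^*=k$ and $\lambda_i^*=N-i+1$. Since $L_d\le2N$ and $D^2\le N^3$, we have $L_dD^2\le32k^4$.

With $\lambda_{N+1}:=0$, the inner solutions are $x_i=\lambda_i-\lambda_{i+1}$, and $d(\lambda)=\sum_i(x_i-x_i^2/2)$. If $\lambda$ is supported on the first $l$ coordinates, then $d(\lambda)\le l/2$ and $\nabla d(\lambda)$ is supported on the first $l+1$ coordinates. After $k$ rounds, the suboptimality is therefore at least $k/2\ge L_dD^2/(64k^3)$. □

## 5 Conclusions

For strongly convex separable problems with blocks of bounded dimension, a known multiplier bound and a one-time local initialization, we have shown that about $\epsilon^{-1/4}$ rounds suffice with high probability. The inner subproblems need only be solved to an accuracy proportional to $\epsilon$, up to logarithms. For general blocks, the constant $L_d$ in the bound of [1] can be replaced by an average of leading eigenvalues, with local work polynomial in the block dimension.

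These results concern rounds and inner subproblems. The absolute constants are large, the coordinator's problem is assumed to be solved exactly, and we make no claim about running time. We have not determined whether the exponent four is optimal.
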